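\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,tabularx}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cls}[1]{\mathrm{#1}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Vacc}{V_{\mathrm{acc}}}
\newcommand{\Vrej}{V_{\mathrm{rej}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\leak}{leak}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Parallel approximation of games with bounded leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
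\maketitle

\begin{abstract}
This paper gives a parallel algorithm for classical and quantum zero-sum games in which a verifier talks to two provers in any order and for any number of rounds.
The run time is governed by the \emph{leakage} of the game: the number $\ell$ of bits that one designated prover could convey to the other through the verifier if the two colluded.
It is $2^\ell$ times a polynomial in the number of rounds, the inverse accuracy, and the logarithm of the size of the game.
The double interactive proofs of Gutoski and Wu have $\ell=0$.

A matching protocol shows that each bit of leakage is worth exactly a factor of two in parallel time.
Interactive proofs with competing provers and leakage $\ell$, classical or quantum, decide precisely the problems with uniform circuits of exponential size and depth $2^{\ell}\poly(n)$.
Thus logarithmic leakage gives $\cls{PSPACE}$, and the known identities $\cls{DQIP}=\cls{PSPACE}$ and $\cls{QRG}=\cls{EXP}$ are the two ends of one characterization.
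For classical verifiers with constant error, the collapse to $\cls{PSPACE}$ holds even if we bound only the Shannon information that reaches the honest yes-prover.
\end{abstract}

\section{Introduction}

This paper determines how the difficulty of a zero-sum game depends on the amount of information that can pass from one player to the other.
To make the question precise, consider a verifier $V$ who interacts for $k$ rounds with a \emph{yes-prover} and a \emph{no-prover}.
In each round the verifier sends a question to one prover and receives his answer.
Messages may be quantum, and the order in which the provers are addressed is fixed but arbitrary.
(Simultaneous messages can be delivered one after the other.)
At the end the verifier accepts or rejects.
The \emph{value} of the game is
\[
 \omega(V)=\max_{S}\ \min_{B}\ \Pr[V\textrm{ accepts}],
\]
where $S$ and $B$ range over strategies for the yes-prover and the no-prover.

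Gutoski and Wu \cite{GW13} approximate $\omega(V)$ efficiently in parallel for \emph{double} interactive proofs, in which every round with the yes-prover precedes every round with the no-prover.
In such a game nothing that the no-prover does can reach his opponent.
When the order is unrestricted, games can express arbitrary sequential computation \cite{FK97}.
We ask what lies in between.
\emph{How much computation does the verifier gain for each bit that flows in the forbidden direction?}

To count these bits, let the provers collude instead of competing.
They may share any finite-dimensional entangled state.
The no-prover is handed a message $m\in\{1,\dots,M\}$, and both provers interact with $V$.
The yes-prover, who is not told the verdict, then guesses $m$.
Define
\begin{equation}\label{eq:leak}
 \leak(V)=\log_2\ \sup\ \sum_{m=1}^M\Pr[\textrm{the guess is $m$}\mid\textrm{the message is $m$}],
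\end{equation}
where the supremum is over all $M$ and all such schemes.
So $\leak(V)\le\ell$ means that a uniformly random message can be guessed with probability at most $2^\ell/M$, just as if $\ell$ bits had been sent.
The condition does not restrict information flowing in the other direction, the number of rounds, or the verifier's private memory.

Our answer is that each bit doubles the parallel time.

\subsection{Parallel computation, formal statement of results}

A \emph{parallel algorithm} is a logarithmic-space uniform family of Boolean circuits.
Such circuits have polynomial size, and their depth is the \emph{run time}.
A verifier is given explicitly by two matrices $\Vacc,\Vrej$ whose entries have rational real and imaginary parts (Section~\ref{sec:strategies}).

\begin{problem}[Approximation of $\omega(V)$]\label{prob:value}\ \\[1mm]
\begin{tabularx}{\textwidth}{lX}
\emph{Input:} & A $k$-round verifier $V$ and an accuracy parameter $\delta\in(0,1]$, with $1/\delta$ in unary.\\[1mm]
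\emph{Promise:} & $\leak(V)\le\ell$.\\[1mm]
\emph{Output:} & A number within $\delta$ of $\omega(V)$ and a $\delta$-optimal strategy for each prover.
\end{tabularx}
\end{problem}

\begin{theorem}[Main result]\label{thm:main}
There is a parallel algorithm for Problem~\ref{prob:value} with run time $2^\ell\cdot\poly(k,1/\delta,\log N)$ on inputs of bit length $N$.
\end{theorem}

The algorithm is told nothing about where in the interaction the leakage occurs.

\subsection{Application: interactive proofs with competing provers}

\subsubsection{Definitions}

A decision problem is in $\cls{QRG}$ if there is a polynomial-time quantum verifier whose game on an input of length $n$ has value at least $c$ for yes-instances and at most $s$ for no-instances.
Here $c(n),s(n)$ are polynomial-time computable and $c-s\ge1/\poly(n)$.
We use the Hadamard, Toffoli and phase gates.
The class $\cls{RG}$ is defined likewise with a classical verifier, whom we regard as a quantum verifier that measures every message.

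Throughout, $\ell(n)$ is a polynomially bounded, polynomial-time computable, nonnegative integer.
Let $\cls{QRG}[\ell]$ and $\cls{RG}[\ell]$ be the subclasses in which the verifier has leakage at most $\ell(n)$.
Let $\cls{NC}(2^\ell\poly)$ consist of the problems decided by polynomial-space uniform circuits of size $2^{\poly(n)}$ and depth $2^{\ell(n)}\poly(n)$.
These problems can be solved in space $2^{\ell(n)}\poly(n)$, and the class equals $\cls{PSPACE}$ when $\ell=O(\log n)$ \cite{Bor77}.
Its union over all polynomials $\ell$ is $\cls{EXP}$.

\subsubsection{Prior work}

The identity $\cls{RG}=\cls{EXP}$ combines results of Koller and Megiddo \cite{KM92} and Feige and Kilian \cite{FK97}.
Gutoski and Watrous extended it to $\cls{QRG}$ \cite{GW07}.
Polynomial-space algorithms were found for two-turn classical games \cite{FK97}, one-turn quantum games \cite{JW09}, and single-prover quantum interactive proofs \cite{JJUW11}.
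Gutoski and Wu subsumed all three by showing that the class $\cls{DQIP}$ of double quantum interactive proofs equals $\cls{PSPACE}$, and they noted that public-coin games are covered as well \cite{GW13}.
All of these polynomial-space results concern games of leakage zero.

For classical channels the quantity \eqref{eq:leak} is known as min-capacity or maximal leakage \cite{BCP09,IWK20}.
Asadi, Hasegawa and Le Gall study leakage between \emph{cooperating} provers, where it threatens soundness \cite{AHL26}.
Between competing provers it is a resource for the verifier.
The closest earlier tradeoff that we know of is in communication complexity.
Jain, Radhakrishnan and Sen show that a user who reveals only $\ell$ bits about an index needs $n/2^{O(\ell)}$ qubits of communication to retrieve that entry of an $n$-bit database \cite{JRS09}.

\subsubsection{Our contribution}

\begin{theorem}\label{thm:classes}
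For every $\ell$ it holds that $\cls{QRG}[\ell]=\cls{RG}[\ell]=\cls{NC}(2^\ell\poly)$.
\end{theorem}

There is no hidden constant in the exponent.
The following consequences are immediate.

\begin{corollary}
$\cls{QRG}[O(\log n)]=\cls{PSPACE}$.
\end{corollary}

\begin{corollary}
No $\cls{EXP}$-complete problem has an interactive proof with competing provers and leakage $n^{o(1)}$, unless every problem in $\cls{EXP}$ can be solved in space $2^{n^{o(1)}}$.
\end{corollary}

Definition \eqref{eq:leak} is sensitive to rare events, and it ranges over all behavior of the yes-prover.
For classical verifiers both features can be dropped, at the price of a larger exponent.
The \emph{view} of the yes-prover is the list of his questions and answers.

\begin{theorem}\label{thm:shannon}
Let a problem $L$ have a classical verifier with parameters $c,s$, and let $\iota(n)$ be polynomially bounded and polynomial-time computable.
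Suppose that on each yes-instance the yes-prover has a strategy that guarantees acceptance probability $c$ and whose view has at most $\iota$ bits of mutual information with the no-prover's strategy, for every distribution of the latter.
Then $L\in\cls{NC}(2^{5(\iota+1)/(c-s)}\poly)$.
In particular, $L\in\cls{PSPACE}$ if $c-s$ is constant and $\iota=O(\log n)$.
\end{theorem}

\subsection{Summary of techniques}

\subsubsection{Leakage as width}

We first show that $2^{\leak(V)}$ is the least factor by which the matrix of $V$ is dominated by that of a double interactive proof.
The yes-prover's strategies can then be written as transcripts of a conversation with the dominating verifier.
This turns the game into a min-max problem of the kind solved in \cite{GW13}, except that the payoff matrices have norm up to $2^\ell$.
In other words, the leakage bounds the logarithm of the \emph{width}.

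Domination factors of this kind have been studied as measures of signalling in quantum networks \cite{CE16,MBC22}.
For leakage zero the statement is a multi-round form of the theorem that semicausal operations are semilocalizable \cite{ESW02}.

\subsubsection{An entropic penalty}

Given a dominating verifier, the algorithm of \cite{GW13} would take about $2^{4\ell}$ iterations.
We keep its plan of relaxing the consistency conditions on transcripts, penalizing violations, and rounding by means of the Bures angle.
We replace its trace-norm penalty by a Jensen--Shannon divergence.
This penalty controls the \emph{square} of the Bures angle, and it is smooth relative to the entropy in the sense of \cite{BBT17,LFN18}.
The number of iterations becomes linear in the width, as it is for multiplicative weights on packing and covering linear programs \cite{AHK12}.

A dominating verifier must also be found.
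Our algorithm returns a dual solution, and we use that solution to reduce the width for another run.
Logarithmically many runs lead from a trivial dominating verifier to a near-optimal one.

\subsubsection{Bisection}

The matching protocol combines the binary search of Feige and Kilian \cite{FK97} with the circuit-checking protocol of Goldwasser, Kalai and Rothblum \cite{GKR15}.
Kol and Raz used related ideas to trade rounds against communication \cite{KR14}.
Our task is only to arrange that the outcomes of the search are the sole influence of either prover on the other.

\section{Preliminaries}

We assume the basics of quantum information \cite{Wat18}.

\subsection{Terminology and notation}

We write $\inner XY=\Tr(X^*Y)$, and we denote tensor products of spaces by juxtaposition.
For density matrices, $F(\rho,\sigma)=\Tr|\sqrt\rho\sqrt\sigma|$ is the fidelity, $A(\rho,\sigma)=\arccos F(\rho,\sigma)$ is the Bures angle, and $D(\rho\|\sigma)=\inner{\rho}{\ln\rho-\ln\sigma}$ is the relative entropy.
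The angle is a metric, and neither $A$ nor $D$ increases under channels.
From $D\ge-2\ln F$ and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ we get
\begin{equation}\label{eq:AD}
 A(\rho,\sigma)^2\le D(\rho\|\sigma).
\end{equation}
By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications at Euclidean distance at most $A(\rho,\sigma)$.
Applying $\sqrt P$ to both gives
\begin{equation}\label{eq:lip}
 \sqrt{\inner\rho P}\le\sqrt{\inner\sigma P}+\sqrt K\,A(\rho,\sigma)
 \qquad\textrm{whenever }0\preceq P\preceq KI.
\end{equation}

\subsection{Strategies and co-strategies}\label{sec:strategies}

Fix an ordered list of $k$ rounds with question spaces $\cQ_i$ and answer spaces $\cA_i$.
Let $\cH_i=\cQ_1\cA_1\cdots\cQ_i\cA_i$, let $\cH_0=\cA_0=\mathbb C$, and let $d=\dim\cH_k$.
We assume $d\ge2$.
A \emph{strategy} is a matrix $S=S_k$ and a \emph{co-strategy} is a matrix $R=R_k\ot I_{\cA_k}$, where $S_i\succeq0$ acts on $\cH_i$, $R_i\succeq0$ acts on $\cH_{i-1}\cQ_i$, $S_0=R_0=1$, and
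\begin{equation}\label{eq:combs}
 \Tr_{\cA_i}S_i=S_{i-1}\ot I_{\cQ_i},\qquad
 \Tr_{\cQ_i}R_i=R_{i-1}\ot I_{\cA_{i-1}}\qquad(i=1,\dots,k).
\end{equation}

\begin{proposition}[Representation of interactions \cite{GW07,CDP09}]\label{prop:rep}
Represent a prover who ends with outcome $a$ by the Choi matrix $S^a$ of the map that he induces from all of his questions to all of his answers.
\begin{enumerate}
\item The families $\{S^a\}$ that arise in this way are exactly the positive semidefinite families that sum to a strategy.
Verifiers correspond likewise to families $\{R^b\}$ that sum to a co-strategy.
The outcomes $(a,b)$ occur with probability $\inner{S^a}{R^b}$.
\item For $G\succeq0$, the maximum of $\inner SG$ over strategies equals the least $\lambda$ such that $G\preceq\lambda R$ for some co-strategy $R$.
\end{enumerate}
\end{proposition}

The \emph{uniform} co-strategy is $U=I/\dim(\cQ_1\cdots\cQ_k)$.
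It is a co-strategy for every ordering of the rounds.
Every co-strategy $R$ has trace $\dim(\cA_1\cdots\cA_k)$, so $R\preceq dU$.

In a game, let $\cY$ and $\cN$ be the products of the message spaces of the yes-prover and of the no-prover.
The verifier is a pair $\Vacc,\Vrej\succeq0$ on $\cY\cN$ whose sum
\[
 J=\Vacc+\Vrej
\]
is a co-strategy for the actual order of the rounds.
Strategies $S$ on $\cY$ and $B$ on $\cN$ lead to acceptance with probability $\inner{S\ot B}{\Vacc}$.

\section{Reordering theorem for games with bounded leakage}

The \emph{sorted order} lists the yes-prover's rounds first and the no-prover's rounds second, each in their original sequence.
A sorted co-strategy is thus the verifier of a double interactive proof, with no requirement of efficiency.

\begin{theorem}[Reordering theorem]\label{thm:reorder}
For every verifier $V$,
\[
 2^{\leak(V)}=\min\{\lambda: J\preceq\lambda J_0\textrm{ for some sorted co-strategy }J_0\}
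 =\max_C\,\inner CJ,
\]
where $C$ ranges over sorted strategies.
\end{theorem}

\begin{proof}
The second equality is item 2 of Proposition~\ref{prop:rep}.

In a scheme for \eqref{eq:leak} with message $m$, the two provers together form one prover whose outcome is the guess $m'$.
Let $C^{m'|m}$ be the corresponding Choi matrix.
The provers act on disjoint registers, so this matrix does not depend on how their rounds are interleaved.

Suppose that $J\preceq\lambda J_0$.
Against $J_0$ the yes-prover can make his guess before the no-prover does anything.
Hence $\inner{C^{m'|m}}{J_0}=p(m')$ for a distribution $p$ that does not depend on $m$, and
\[
 \sum_m\inner{C^{m|m}}{J}\le\lambda\sum_m p(m)=\lambda.
\]

Conversely, let $C$ be a sorted strategy.
It is realized by a first stage that plays the yes-prover's rounds and leaves a memory register $\mathsf W$, followed by a second stage that starts from $\mathsf W$ and plays the no-prover's rounds.
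Let $e$ be the dimension of $\mathsf W$, and let the provers share a maximally entangled state of local dimension $e$.
Take the messages to be the $e^2$ outcomes of the Bell measurement used in teleportation.

On message $m$, the no-prover applies the teleportation correction for outcome $m$ to his half and runs the second stage on the result.
The yes-prover runs the first stage, performs the Bell measurement on $\mathsf W$ and his half, and guesses its outcome.
We may compute $C^{m|m}$ in the sorted order.
There, outcome $m$ followed by its correction acts on $\mathsf W$ as $e^{-2}$ times the identity channel.
So $C^{m|m}=e^{-2}C$ and $\sum_m\inner{C^{m|m}}J=\inner CJ$.
\end{proof}

With $\lambda=2^{\leak(V)}$, the matrices $\Vacc/\lambda$, $\Vrej/\lambda$ and $J_0-J/\lambda$ describe a double interactive proof that imitates $V$ with probability $1/\lambda$ and otherwise aborts.
Note also that $1\le\lambda\le d$.

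If $V$ is classical then $J$ is diagonal, and the maximum is attained by a deterministic $C$.
Such a $C$ consists of a deterministic strategy $S$ for the yes-prover and, for each list $q$ of questions put to him, a strategy for the no-prover.
Therefore
\[
 2^{\leak(V)}=\max_S\sum_q\max_B\Pr[q\mid S,B].
\]
The provers achieve this by using $q$ itself as the message, so entanglement is irrelevant for classical verifiers.

There is a convenient sufficient condition for small leakage.
A \emph{split} verifier consists of a yes-device and a no-device, each talking to its own prover.
The yes-device may send anything to the no-device.
Messages in the opposite direction are called \emph{feedback}.
All messages follow a fixed schedule.

\begin{proposition}[Split verifiers]\label{prop:split}
A split verifier with $\ell$ classical bits of feedback has leakage at most $\ell$.
\end{proposition}

\begin{proof}
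Modify the yes-device so that it uses uniformly random bits in place of the feedback.
The guess is now independent of the message, so the sum in \eqref{eq:leak} is at most 1.
In the modified interaction, the event that the guess is $m$ and the random bits equal the feedback has exactly $2^{-\ell}$ times the original probability of guessing $m$.
\end{proof}

\section{A parallel oracle-algorithm with linear dependence on width}\label{sec:alg}

This section concerns a single prover with $k$ rounds who faces a sequence of payoff matrices supplied by an oracle.
A bar denotes an average over $t=1,\dots,T$.

\begin{theorem}[Regret bound with certificate]\label{thm:regret}
Let $R\succ0$ be a co-strategy, let $K\ge1$ and $\eps\in(0,1]$, and let $T=\lceil48Kk^2\ln(d)/\eps^2\rceil$.
There is an algorithm that, for $t=1,\dots,T$, outputs a strategy $S^{(t)}$ and then receives an arbitrary matrix $G^{(t)}$ with $0\preceq G^{(t)}\preceq KR$.
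At the end it outputs a co-strategy $R'$ such that
\[
 \bar G\preceq\lambda R',\qquad\textrm{where }\lambda=(1+\eps)\bar g+\eps\textrm{ and }g^{(t)}=\inner{S^{(t)}}{G^{(t)}}.
\]
Each iteration, and the final step, uses $O(k)$ matrix operations.
\end{theorem}

In particular, no fixed strategy earns more than $\lambda$ against $\bar G$.
We work in exact arithmetic until Section~\ref{sec:precision}.

\subsection{Transcripts and the penalty}

For $i=0,\dots,k-1$ define a map from matrices on $\cH_i$ to matrices on $\cH_i\cQ_{i+1}$ by
\[
 \Phi_i(X)=R_{i+1}^{1/2}\bigl(R_i^{-1/2}XR_i^{-1/2}\ot I_{\cQ_{i+1}}\bigr)R_{i+1}^{1/2},
\]
where $R_i$ is extended by the identity on $\cA_i$.
By \eqref{eq:combs} these maps are channels.
They also preserve positive definiteness.
For a tuple $\rho=(\rho_1,\dots,\rho_k)$ of density matrices on $\cH_1,\dots,\cH_k$, put $\rho_0=1$ and
\[
 a_i(\rho)=\Tr_{\cA_i}\rho_i,\qquad b_i(\rho)=\Phi_{i-1}(\rho_{i-1}),\qquad m_i(\rho)=\tfrac12\bigl(a_i(\rho)+b_i(\rho)\bigr).
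\]
We omit the argument when it is $\rho$.
Call $\rho$ a \emph{transcript} if $a_i=b_i$ for all $i$.
By \eqref{eq:combs}, the substitution $\rho_i=R_i^{1/2}S_iR_i^{1/2}$ is a bijection between strategies and transcripts.
Under it, $\inner SG=\inner{\rho_k}{R^{-1/2}GR^{-1/2}}$.

We need the rounding lemma of Gutoski and Wu.
We include its short proof because our dimensions vary with $i$.

\begin{lemma}[Rounding lemma \cite{GW13}]\label{lem:round}
From a positive definite tuple $\rho$ one can compute, with $O(k)$ matrix operations, a transcript $\xi$ such that $A(\rho_k,\xi_k)\le\sum_{i=1}^kA(a_i,b_i)$.
\end{lemma}

\begin{proof}
Let $\xi_0=1$.
Given $\xi_{i-1}$, let $b_i'=\Phi_{i-1}(\xi_{i-1})$ and
\[
 E_i=a_i^{-1/2}\bigl(a_i^{1/2}b_i'a_i^{1/2}\bigr)^{1/2}a_i^{-1/2},\qquad \xi_i=(E_i\ot I)\rho_i(E_i\ot I).
\]
Then $\Tr_{\cA_i}\xi_i=E_ia_iE_i=b_i'$.
Applying $E_i$ to a purification of $\rho_i$ yields a purification of $\xi_i$, and the two have inner product $\Tr(E_ia_i)=F(a_i,b_i')$.
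Hence
\[
 A(\rho_i,\xi_i)\le A(a_i,b_i')\le A(a_i,b_i)+A(\rho_{i-1},\xi_{i-1}).\qedhere
\]
\end{proof}

Our penalty for inconsistency is
\[
 \pi(\rho)=\sum_{i=1}^k\bigl[D(a_i\|m_i)+D(b_i\|m_i)\bigr].
\]
For positive definite $\rho$ let $\alpha_i=\ln a_i-\ln m_i$ and $\beta_i=\ln b_i-\ln m_i$.
The logarithm is operator monotone and operator concave, so
\begin{equation}\label{eq:alphabeta}
 \alpha_i\preceq(\ln2)I,\qquad\beta_i\preceq(\ln2)I,\qquad\alpha_i+\beta_i\preceq0.
\end{equation}
In particular $0\le\pi(\rho)\le2k\ln2$.
The linearization of $\pi$ at $\rho$ is
\[
 \pi_\rho(\sigma)=\sum_{i=1}^k\bigl[\inner{a_i(\sigma)}{\alpha_i}+\inner{b_i(\sigma)}{\beta_i}\bigr].
\]
For tuples we write $D(\sigma\|\rho)=\sum_iD(\sigma_i\|\rho_i)$.

\begin{lemma}[Relative smoothness]\label{lem:smooth}
$\pi(\sigma)\le\pi_\rho(\sigma)+2D(\sigma\|\rho)$.
\end{lemma}

\begin{proof}
Expanding the definitions gives
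\[
 \pi(\sigma)-\pi_\rho(\sigma)=\sum_i\bigl[D(a_i(\sigma)\|a_i)+D(b_i(\sigma)\|b_i)-2D(m_i(\sigma)\|m_i)\bigr].
\]
The first term is at most $D(\sigma_i\|\rho_i)$, the second is at most $D(\sigma_{i-1}\|\rho_{i-1})$, and the third is at most zero.
\end{proof}

\subsection{Analysis of the algorithm}

\begin{figure}[ht]
\hrule
\begin{enumerate}
\item Let $\eta=\eps/(24Kk)$, and let $\rho^{(1)}$ be the tuple of maximally mixed states.
\item For $t=1,\dots,T$, with $\rho=\rho^{(t)}$:
\begin{enumerate}
\item Round $\rho$ to a transcript $\xi$ by Lemma~\ref{lem:round}, and output the corresponding strategy $S^{(t)}$.
\item Receive $G^{(t)}$ and set $P^{(t)}=R^{-1/2}G^{(t)}R^{-1/2}$.
\item Set $H_k=\eta P^{(t)}-\frac14\alpha_k\ot I$, and $H_i=-\frac14\bigl(\alpha_i\ot I+\Phi_i^*(\beta_{i+1})\bigr)$ for $i<k$.
\item Let $\rho_i^{(t+1)}$ be $\exp(\ln\rho_i+H_i)$ divided by its trace.
\end{enumerate}
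\item Build $R'$ from $\bar P,\bar\alpha_1,\dots,\bar\alpha_k$ as in the proof of Theorem~\ref{thm:regret}.
\end{enumerate}
\hrule
\caption{Matrix multiplicative weights with an entropic penalty.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We use the algorithm of Figure~\ref{fig:alg}.
Fix $t$ and abbreviate $\rho=\rho^{(t)}$, $\rho^+=\rho^{(t+1)}$ and $P=P^{(t)}$, so that $0\preceq P\preceq KI$.
The function
\[
 h^{(t)}(\sigma)=\eta\inner{\sigma_k}{P}-\tfrac14\pi_\rho(\sigma)
\]
differs from $\sum_i\inner{\sigma_i}{H_i}$ by a constant.
By the update rule, $h^{(t)}(\sigma)-D(\sigma\|\rho)+D(\sigma\|\rho^+)$ therefore has the same value for every tuple $\sigma$ of density matrices.
Evaluating at $\sigma=\rho^+$ and applying Lemma~\ref{lem:smooth}, we obtain
\begin{equation}\label{eq:step}
 h^{(t)}(\sigma)-D(\sigma\|\rho)+D(\sigma\|\rho^+)\le\eta\inner{\rho_k^+}{P}-\tfrac14\pi(\rho^+)-\tfrac12D(\rho^+\|\rho).
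\end{equation}

Next we compare $\inner{\rho_k^+}P$ with the true payoff $g^{(t)}=\inner{\xi_k}P$.
We have
\[
 A(\rho_k^+,\xi_k)^2\le\Bigl(A(\rho_k^+,\rho_k)+\sum_i\bigl[A(a_i,m_i)+A(b_i,m_i)\bigr]\Bigr)^2\le3k\bigl(D(\rho^+\|\rho)+\pi(\rho)\bigr).
\]
(The first step uses Lemma~\ref{lem:round} and the triangle inequality.
The second uses Cauchy--Schwarz on $2k+1$ terms and \eqref{eq:AD}.)
Squaring \eqref{eq:lip} and using $(x+y)^2\le(1+\eps)x^2+(2/\eps)y^2$, we get by the choice of $\eta$
\[
 \eta\inner{\rho_k^+}{P}\le\eta(1+\eps)g^{(t)}+\tfrac14\bigl(D(\rho^+\|\rho)+\pi(\rho)\bigr).
\]
Substitute this into \eqref{eq:step} and sum over the first $t$ iterations.
The penalties and the entropies $D(\sigma\|\cdot)$ telescope.
Since $D(\sigma\|\rho^{(1)})+\frac14\pi(\rho^{(1)})\le2k\ln d$, we find
\begin{equation}\label{eq:sum}
 D(\sigma\|\rho^{(t+1)})+\sum_{j\le t}h^{(j)}(\sigma)\le2k\ln d+\eta(1+\eps)\sum_{j\le t}g^{(j)}.
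\end{equation}

Take $t=T$ and divide by $\eta T$, noting that $2k\ln(d)/(\eta T)\le\eps$.
Put $L_i=\bar\alpha_i/(4\eta)$.
As $-\bar\beta_i\succeq\bar\alpha_i$ by \eqref{eq:alphabeta}, every tuple $\sigma$ satisfies
\[
 \inner{\sigma_k}{\bar P}+\sum_i\inner{b_i(\sigma)-a_i(\sigma)}{L_i}\le\lambda.
\]
Let $c_k$ be the largest eigenvalue of $\bar P-L_k\ot I$, and for $i<k$ let $c_i$ be that of $\Phi_i^*(L_{i+1})-L_i\ot I$.
Maximizing over each $\sigma_i$ separately gives $\Phi_0^*(L_1)+\sum_ic_i\le\lambda$.
The maps $\Phi_i^*$ are unital, so the matrices $\Lambda_i=L_i+(c_i+\dots+c_k)I$ satisfy
\[
 \bar P\preceq\Lambda_k\ot I,\qquad\Phi_i^*(\Lambda_{i+1})\preceq\Lambda_i\ot I\quad(1\le i<k),\qquad\Phi_0^*(\Lambda_1)\le\lambda.
\]
In terms of $Z_i=R_i^{1/2}\Lambda_iR_i^{1/2}$ and $Z_0=\lambda$, these inequalities read
\[
 \bar G\preceq Z_k\ot I,\qquad\Tr_{\cQ_i}Z_i\preceq Z_{i-1}\ot I\quad(1\le i\le k).
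\]
It remains to fill the slack.
Let $Z_0'=\lambda$ and
\[
 Z_i'=Z_i+\bigl(Z_{i-1}'\ot I_{\cA_{i-1}}-\Tr_{\cQ_i}Z_i\bigr)\ot I_{\cQ_i}/\dim\cQ_i.
\]
By induction $Z_i'\succeq Z_i$ and $\Tr_{\cQ_i}Z_i'=Z_{i-1}'\ot I$.
Since $Z_k'\ot I\succeq\bar G\succeq0$, all $Z_i'$ are positive semidefinite.
So $R'=(Z_k'\ot I)/\lambda$ is the required co-strategy.
\end{proof}

\section{Interactive proofs with bounded leakage}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:classes}.
To apply Theorem~\ref{thm:regret} to a game we need a dominating co-strategy and an oracle for best responses.
One subroutine supplies both.

\subsection{Finding dominating verifiers and best responses}

\begin{proposition}\label{prop:single}
Given a list of $k$ rounds, a matrix $G$ with $0\preceq G\preceq dU$, and $\delta\in(0,1]$, one can compute a strategy $S$, a co-strategy $R\succ0$ and a number $\lambda$ such that
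\[
 G\preceq\lambda R\qquad\textrm{and}\qquad\lambda\le(1+\delta)\inner SG+\delta,
\]
using $\poly(k,1/\delta,\log d)$ matrix operations.
\end{proposition}

\begin{proof}
Let $\mu_j=2^{-j}d$ and $G_j=G+\mu_jU$.
Let $v_j=\max_S\inner S{G_j}=\max_S\inner SG+\mu_j$.
We maintain a co-strategy $R^{(j)}$ and a number $\lambda_j$ with $G_j\preceq\lambda_jR^{(j)}$ and $\lambda_j\le2v_j$.
The first condition implies $R^{(j)}\succ0$ and $v_j\le\lambda_j$.
Initially $R^{(0)}=U$ and $\lambda_0=2d$.

To advance, run Theorem~\ref{thm:regret} with $R^{(j)}$, $K=1$ and $\eps=\delta/10$, supplying $G_{j+1}/\lambda_j$ in every iteration.
After rescaling we obtain $G_{j+1}\preceq\lambda_{j+1}R^{(j+1)}$ with
\[
 \lambda_{j+1}=(1+\eps)\inner{\bar S}{G_{j+1}}+\eps\lambda_j.
\]
Now $\lambda_j\le2v_j\le4v_{j+1}\le4\lambda_{j+1}$ and $(1+\eps)/(1-4\eps)\le1+\delta$.
Hence
\[
 \lambda_{j+1}\le(1+\delta)\bigl(\inner{\bar S}G+\mu_{j+1}\bigr)\le2v_{j+1}.
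\]
We stop as soon as $\mu_{j+1}\le\delta/2$, which takes $O(\log(d/\delta))$ stages.
\end{proof}

\subsection{Approximating the value of the game}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:single} to $J$ with the \emph{sorted} order and accuracy 1.
This yields a sorted co-strategy $J_0\succ0$ and a number $K$ with $J\preceq KJ_0$.
By Theorem~\ref{thm:reorder} we have $1\le K\le3\cdot2^{\leak(V)}$.

For a strategy $B$ of the no-prover let $G(B)=\Tr_\cN[(I\ot B)\Vacc]$.
Then
\[
 0\preceq G(B)\preceq KR,\qquad\textrm{where }R=\Tr_\cN[(I\ot B)J_0].
\]
The no-prover's rounds come last in $J_0$.
Eliminating them one at a time by \eqref{eq:combs} shows that $R$ is the truncation of $J_0$ to the yes-prover's rounds.
So $R$ is a positive definite co-strategy on $\cY$ that does not depend on $B$.

Run Theorem~\ref{thm:regret} with $R$, $K$ and $\eps=\delta/4$.
To answer $S^{(t)}$, apply Proposition~\ref{prop:single} with accuracy $\eps$ to the no-prover's rounds and the matrix $\Tr_\cY[(S^{(t)}\ot I)\Vrej]$.
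(This matrix is admissible, since it is dominated by the co-strategy that $V$ and $S^{(t)}$ form together.)
We obtain a strategy $B^{(t)}$ within $2\eps$ of a best response, and we supply $G^{(t)}=G(B^{(t)})$.
Then
\[
 \bar g-2\eps\le\min_B\inner{\bar S\ot B}{\Vacc}\le\omega(V)\le\max_S\inner{S\ot\bar B}{\Vacc}\le\bar g+2\eps.
\]
(The first inequality averages the guarantees on the $B^{(t)}$.
The last is Theorem~\ref{thm:regret}, with $\bar g\le1$.)
So $\bar g,\bar S,\bar B$ solve Problem~\ref{prob:value}.
The number of matrix operations is $2^\ell\poly(k,1/\delta,\log d)$, and Section~\ref{sec:precision} shows that each takes depth $\poly(\log N)$.
\end{proof}

For a polynomial-time verifier, $\Vacc$ and $\Vrej$ are obtained from the gates by polynomially many matrix operations in dimension $2^{\poly(n)}$.
This takes exponential size and polynomial depth.
Applying Theorem~\ref{thm:main} with $\delta\le(c-s)/3$ and $\log N=\poly(n)$ proves
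\[
 \cls{RG}[\ell]\subseteq\cls{QRG}[\ell]\subseteq\cls{NC}(2^\ell\poly).
\]

\subsection{Numerical precision}\label{sec:precision}

Sums, products, inverses, spectral decompositions, and exponentials of matrices of polynomial norm can be computed to $\poly(N)$ bits in depth $\poly(\log N)$; see \cite{JJUW11}.
Spectral decompositions also give square roots and logarithms.
We check that $\poly(N)$ bits suffice.

Since $K\le3d$, the number of iterations is polynomial in $N$.
The reference co-strategies have smallest eigenvalue at least $\delta/\poly(d)$ by construction.
By \eqref{eq:alphabeta} we have $h^{(j)}(\sigma)\ge-\frac k2\ln2$, so \eqref{eq:sum} gives $D(\sigma\|\rho^{(t+1)})\le2k\ln d+kt$ for every $\sigma$.
Taking $\sigma$ pure shows that all eigenvalues of the iterates are at least $2^{-\poly(N)}$.
The same follows for $a_i,b_i,m_i$, and for the matrices in Lemma~\ref{lem:round} because $E_i^2\succeq b_i'$.

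Each operation therefore magnifies errors by at most $2^{\poly(N)}$.
With polynomially many bits, the computed run stays exponentially close to the exact run that receives the same matrices $G^{(t)}$.
No continuity of the oracle is needed, since Theorem~\ref{thm:regret} allows arbitrary $G^{(t)}$.

Whenever a strategy or co-strategy leaves a subroutine, we truncate it to $O(\log(d/\delta))$ bits and project it onto the affine space given by \eqref{eq:combs}.
We then mix in a fraction $\theta=\delta/\poly(d)$ of the feasible multiple of $I$.
If the truncation is fine enough relative to $\theta$, the result is exactly feasible and dominates $1-\theta$ times the ideal matrix.
The resulting losses are absorbed by halving the accuracy parameters.

\subsection{A protocol for deep circuits}\label{sec:protocol}

We complete the proof of Theorem~\ref{thm:classes} by showing that $\cls{NC}(2^\ell\poly)\subseteq\cls{RG}[\ell]$.

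Fix an input.
We may assume that the circuit consists of constants and NAND gates, named by strings in $\{0,1\}^w$, and has depth less than $2^\ell p$, where $w$ and $p$ are polynomial.
Let $\kappa(g)$ be the value of $g$ if it is a constant, and 1 otherwise.
Let $W(g,a,b)$ indicate that $g$ is a NAND gate with inputs $a,b$.
Let $r$ be a polynomial error parameter, and let $\bbF$ be a sufficiently large field of size $2^{\poly(n)}$.
The multilinear extensions $\hat\kappa,\hat W$ over $\bbF$ can be evaluated in polynomial space.
Define multilinear polynomials on $\bbF^w$ by $f_0=0$ and
\begin{equation}\label{eq:layers}
 f_j(z)=\hat\kappa(z)-\sum_{a,b\in\{0,1\}^w}\hat W(z,a,b)f_{j-1}(a)f_{j-1}(b).
\end{equation}
By induction, $f_j(g)$ is the value of $g$ whenever $g$ has depth less than $j$.
The \emph{checkpoints} are $F_i=f_{ip}$ for $i=0,\dots,2^\ell$.

\begin{lemma}[Descent by one checkpoint, after \cite{GKR15}]\label{lem:descent}
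There is a polynomial-time single-prover protocol that takes polynomially many claimed values of $F_{i+1}$, and either rejects or outputs one claimed value of $F_i$.
If all given claims are true, an honest prover always obtains a true output claim.
Otherwise no prover obtains a true output claim with probability more than $2^{-r}$.
\end{lemma}

\begin{proof}
Several claims about $f_j$ are merged into one as follows.
The prover sends the restriction of $f_j$ to a low-degree curve through the points.
The verifier checks it against the claims and keeps its value at a random parameter.
The sum-check protocol \cite{LFKN92} applied to \eqref{eq:layers} reduces one claim about $f_j$ to two claims about $f_{j-1}$ and claims about $\hat\kappa,\hat W$.
The latter are verified using $\cls{IP}=\cls{PSPACE}$ \cite{Sha92}, with perfect completeness and exponentially small error.
We repeat $p$ times and merge once more.
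Each of the polynomially many remaining tests errs with probability $\poly(n)/|\bbF|$.
\end{proof}

The verifier keeps an interval $[i,j]$, a list of the yes-prover's \emph{claims} about $F_j$, and $r$ \emph{secret pairs} $(z,y')$ that are supposed to satisfy $F_i(z)=y'$.
Initially $[i,j]=[0,2^\ell]$, the only claim is that the output gate has value 1, and the secret pairs are random points with $y'=0$.
\begin{enumerate}
\item Repeat the following $\ell$ times, with $m=(i+j)/2$.
\begin{enumerate}
\item Ask the no-prover for $F_m$ at $2r$ independent uniform points.
\item Choose $r$ of the $2r$ positions at random, and ask the yes-prover for $F_m$ at those points.
\item If the provers agree on all $r$ points, set $i=m$ and replace the secret pairs by the other $r$ points with the no-prover's answers.
Otherwise set $j=m$ and replace the claims by the yes-prover's answers.
Tell both provers which case occurred.
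\end{enumerate}
\item Now $j=i+1$.
Run Lemma~\ref{lem:descent} with the yes-prover to obtain a claim $F_i(u)=y$.
\item For each secret pair $(z,y')$, choose a random nonzero $\zeta\in\bbF$ and send $v=(z-u)/\zeta$ to the yes-prover.
He returns a polynomial $\phi$ of degree at most $w$, supposedly $\phi(t)=F_i(u+tv)$.
The pair is \emph{confirmed} if $\phi(0)=y$ and $\phi(\zeta)=y'$.
\item Accept if step 2 did not reject and at least one pair is confirmed.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
\emph{Completeness.}
On a yes-instance let the yes-prover answer truthfully.
Then every correct secret pair is confirmed.
All secret pairs can be wrong only if, in some iteration, the no-prover's wrong answers occupy exactly the withheld positions.
He answers before these are chosen, so this has probability at most $\ell/\binom{2r}r\le\ell2^{-r}$.

\emph{Soundness.}
On a no-instance let the no-prover answer truthfully.
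Then the secret pairs are correct and the list of claims always contains a false one.
Except with probability $2^{-r}$, step 2 rejects or ends with $y\ne F_i(u)$.
The secret points have influenced nothing that the yes-prover has seen, so they are still uniform and independent of $u$ and of his view.
Hence the directions $v$ are independent of the parameters $\zeta$.
A polynomial with $\phi(0)=y$ differs from the true restriction, so it passes the test at $\zeta$ with probability at most $w/(|\bbF|-1)$.
The verifier accepts with probability at most $2^{-r}+rw/(|\bbF|-1)$.

\emph{Leakage.}
Let a yes-device toss all the coins and forward them to a no-device, together with the yes-prover's answers.
The no-device returns only the $\ell$ outcomes of step 1(c), and it announces the verdict.
By Proposition~\ref{prop:split} the leakage is at most $\ell$.
\end{proof}

\section{Consequences and extensions}

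\subsection{Shannon information and honest provers}

The hypothesis of Theorem~\ref{thm:shannon} does not provide a dominating verifier, so we use a different algorithm.
It is counterfactual regret minimization against best responses \cite{ZJBP07,JBBB12}, modified so that the yes-prover takes no credit for plays that reach an unfamiliar situation.
The count of such plays resembles coverability arguments in reinforcement learning \cite{XFB23}.

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
Let the yes-prover have $k$ rounds with answers in a set $\Sigma$, where $|\Sigma|\ge2$.
A \emph{history} $h=(q_1,a_1,\dots,q_i)$ is a prefix of his view that ends with a question.
A strategy $x$ gives a distribution $x(\cdot|h)$ for each $h$.
Write $x(h)$ for the product of the probabilities that $x$ assigns to the answers in $h$.
Put
\[
 \delta=\frac{c-s}5,\qquad\tau=\frac\delta{k\ln|\Sigma|},\qquad\gamma=\frac{\tau\delta}k,\qquad K=2^{(\iota+1)/\delta},\qquad T=\Bigl\lceil\frac{2Kk}{\gamma\delta}\Bigr\rceil.
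\]

\emph{The algorithm.}
We keep totals $Z_t(h)$ and $U_t(h,a)$, which are zero for $t=0$.
In iteration $t$ let
\[
 x_t(a|h)\propto\exp\bigl(U_{t-1}(h,a)/(\tau Z_{t-1}(h))\bigr),
\]
or uniform if $Z_{t-1}(h)=0$.
Compute an exact best response $B_t$ by backward induction, and let $g_t$ be the resulting acceptance probability.
Let $Q_t(h)$ be the probability that the questions in $h$ are asked when the no-prover plays $B_t$ and the yes-prover gives the answers in $h$.
Call $h$ \emph{fresh} at time $t$ if $Q_t(h)>\gamma Z_{t-1}(h)$.
A play \emph{scores} if the verifier accepts and no history on it is fresh.

Let $u_t(h,a)$ be the probability of reaching $h$ and scoring against $B_t$ when the yes-prover gives the answers in $h$, then answers $a$, and then follows $x_t$.
Thus $0\le u_t(h,a)\le Q_t(h)$, and $u_t(h,a)=0$ if $h$ is fresh.
Set $Z_t=Z_{t-1}+Q_t$ and $U_t=U_{t-1}+u_t$.

On a no-instance every $g_t\le s$.
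We show that $\bar g\ge c-4\delta=s+\delta$ on a yes-instance.
Let $x^\star$ be the strategy in the hypothesis.
Every play has $k$ histories, so
\begin{equation}\label{eq:mass}
 \sum_hx^\star(h)Z_T(h)=kT.
\end{equation}

\emph{The algorithm scores almost as often as $x^\star$.}
Fix $h$ and suppress it.
The function $M(\theta,U)=\theta\ln\bigl(|\Sigma|^{-1}\sum_ae^{U(a)/\theta}\bigr)$ is nonincreasing in $\theta$, and it is at least $\max_aU(a)-\theta\ln|\Sigma|$.
If $Z_{t-1}=0$ then $U_t=0$, and we read $M$ as zero.
Otherwise Hoeffding's lemma and $\|u_t\|_\infty^2\le\gamma Z_{t-1}Q_t$ give
\[
 M(\tau Z_t,U_t)\le M(\tau Z_{t-1},U_t)\le M(\tau Z_{t-1},U_{t-1})+\inner{x_t}{u_t}+\frac{\gamma Q_t}{8\tau}.
\]
Summing over $t$,
\[
 \max_aU_T(h,a)-\sum_t\inner{x_t(\cdot|h)}{u_t(h,\cdot)}\le\Bigl(\tau\ln|\Sigma|+\frac\gamma{8\tau}\Bigr)Z_T(h)\le\frac{2\delta}kZ_T(h).
\]
Replace $x_t$ by $x^\star$ one round at a time, starting with the first.
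This shows that the scoring probability of $x^\star$ at time $t$ exceeds that of $x_t$ by
\[
 \sum_hx^\star(h)\,\inner{x^\star(\cdot|h)-x_t(\cdot|h)}{u_t(h,\cdot)}.
\]
By \eqref{eq:mass}, these differences sum over $t$ to at most $2\delta T$.

\emph{The strategy $x^\star$ rarely meets a fresh history.}
Let $p_t$ be the distribution of its view against $B_t$.
Call $h$ \emph{heavy} at time $t$ if $Q_t(h)>KZ_T(h)/T$, and let $E_t$ be the set of views that contain a heavy history.
Splitting $E_t$ according to the first such history shows that $\bar p(E_t)\le1/K$.
By data processing, the relative entropy of $p_t$ from $\bar p$ is at least $p_t(E_t)\log_2K-1$ bits.
The average of these relative entropies is the mutual information for the uniform distribution on $B_1,\dots,B_T$, which is at most $\iota$.
Hence $\sum_tp_t(E_t)\le\delta T$.

Next fix $h$, and consider the times at which it is fresh but not heavy.
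If $t'$ is the last of them, then the sum of $Q_t(h)$ over these times is at most
\[
 Z_{t'}(h)\le(1+1/\gamma)Q_{t'}(h)\le\frac{2K}{\gamma T}Z_T(h).
\]
Multiplying by $x^\star(h)$ and summing by \eqref{eq:mass} gives at most $2Kk/\gamma\le\delta T$.
So $x^\star$ scores with average probability at least $c-2\delta$, and $\bar g\ge c-4\delta$.

Each iteration has polynomial depth and exponential size.
Rounding $x_t$ to polynomially many bits changes $\inner{x_t}{u_t}$ by an exponentially small multiple of $Q_t$.
Comparing $\bar g$ with $s+\delta/2$ therefore decides $L$ in depth $K\poly(n)$.
\end{proof}

The division by $c-s$ in the exponent is matched by a protocol.
Suppose that the verifier runs the protocol of Section~\ref{sec:protocol} with probability $\Delta$, and otherwise asks dummy questions and rejects.
Then the gap is nearly $\Delta$ and the information is at most $\Delta\ell$.

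\subsection{Quantum feedback}

A qubit of feedback is worth a factor of four.

\begin{proposition}
Split verifiers with $q(n)$ qubits of feedback decide exactly the problems in $\cls{NC}(4^q\poly)$.
\end{proposition}

\begin{proof}
The yes-device can supply entanglement for free.
Teleportation thus replaces the feedback by $2q$ bits, and Proposition~\ref{prop:split} and Theorem~\ref{thm:classes} give the upper bound.

Conversely, modify step 1 of Section~\ref{sec:protocol} so that it tests the three quarter points of the interval at once.
The search continues in the quarter that ends at the first disputed point, or in the last quarter if there is no dispute.
The two-bit index of this quarter is returned in one qubit by superdense coding.
The analysis is unchanged, with $3q$ tests in place of $\ell$.
\end{proof}

\subsection{Robustness with respect to error and direction}

Repeating a game can multiply its leakage, so error reduction for $\cls{QRG}[\ell]$ is not evident from the definition.
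Theorem~\ref{thm:classes} supplies it at no cost in leakage, because the protocol of Section~\ref{sec:protocol} has exponentially small error.

That protocol also leaks at most $\ell$ bits from the yes-prover to the no-prover, as one sees by letting the no-device toss the coins and the yes-device make the comparisons.
Bounding the leakage in one direction therefore gives the same class as bounding it in both.
In particular, $\cls{QRG}[\ell]$ is closed under complement.

\subsection{Weaker measures for quantum verifiers}

The proof of Theorem~\ref{thm:reorder} uses entanglement between the colluding provers.
We do not know whether Theorem~\ref{thm:main} holds for quantum verifiers when the supremum in \eqref{eq:leak} is restricted to unentangled schemes.
Nor do we know a quantum analogue of Theorem~\ref{thm:shannon}.

\end{document}
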